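\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{conj}[thm]{Conjecture}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\K}{\mathrm{K}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\En}{\mathrm{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{On the energy gap between Determinantal Point Processes with Hermitian kernel and Fekete points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove lower bounds for the energy of arbitrary determinantal processes with Hermitian kernel and a large number $n$ of points. For the logarithmic energy on $[-1,1]$ and on $\Sp^2$, the expected excess over the minimum controls how far the random points fall from a fixed set of $n$ points, so that a nearly optimal process is nearly deterministic. Among the processes whose intensity is at most $Mn$ times the equilibrium measure, the least expected excess has exact order $n/M^2$ on the interval and $n/M$ on the sphere. In particular, for fixed $M$ none of them matches the linear term of the minimal energy, as Beltr\'an, Delgado, Fern\'andez and S\'anchez-Lara suggested from the Gegenbauer case. We also treat the logarithmic and Riesz energies, $0\le s<d$, on closed connected smooth $d$-manifolds whose equilibrium density is bounded above and below, such as all spheres. There, under the same bound on the intensity, the excess is at least $cM^{-2/d}n^{1+s/d}$ outside an event of probability at most $\exp(-cM^{-2/d}n)$.
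\end{abstract}

\section{Introduction}

Let $\K\subseteq\R^p$ be compact and infinite, and let $s\ge0$. Put $g(x)=-\log|x|$ if $s=0$ and $g(x)=|x|^{-s}$ if $s>0$. A \emph{configuration} is a set $X\subseteq\K$ of $n$ points. Its energy, and the least possible energy, are
\[
\En_s(X)=\sum_{x,y\in X,\ x\ne y}g(x-y),\qquad \mathcal E_s(\K,n)=\min_X\En_s(X).
\]
Minimizers are called Fekete sets; we refer to \cite{BHS} for the general theory. Smale's 7th problem \cite{Sm} asks for an efficient construction of configurations in $\Sp^2$ whose logarithmic energy is within $O(\log n)$ of the minimum.

Determinantal Point Processes (DPPs) are one of the main sources of configurations with small energy. Take a finite Borel measure $\sigma$ on $\K$ and an $n$-dimensional subspace $\HH$ of the complex space $L^2(\K,\sigma)$, with orthonormal basis $\phi_1,\dots,\phi_n$ and kernel $K_\HH(x,y)=\sum_j\phi_j(x)\overline{\phi_j(y)}$. The associated DPP is the random configuration whose points have joint density $\det[K_\HH(x_i,x_j)]/n!$ with respect to $\sigma^{\otimes n}$. Every determinantal process with Hermitian kernel and exactly $n$ points has this form \cite[Ch.~4]{HKPV}, and \emph{this is the meaning of DPP throughout the paper}. Two measures of mass $n$ come with it:
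\[
d\rho(x)=K_\HH(x,x)\,d\sigma(x),\qquad d\kappa(x,y)=|K_\HH(x,y)|^2\,d\sigma(x)\,d\sigma(y).
\]
The first is the intensity: $\rho(A)$ is the expected number of points in $A$. The expected energy is the integral of $g(x-y)$ against $\rho\otimes\rho-\kappa$. This formula has produced upper bounds for $\mathcal E_s(\K,n)$ on spheres \cite{AZ,BMOC}, projective spaces \cite{BE} and $SO(3)$ \cite{BF}.

Beltr\'an, Delgado, Fern\'andez and S\'anchez-Lara \cite{BDFS} tested the strength of the method on the interval, where the minimum is known (see also \cite{Br}):
\begin{equation}\label{eq:interval}
\mathcal E_0([-1,1],n)=n^2\log2-n\log n-2n\log 2+O(\log n).
\end{equation}
They proved that if $\sigma$ is a Gegenbauer weight and $\HH$ consists of the polynomials of degree less than $n$, then the expected energy exceeds the minimum by $(1-\gamma)n+o(n)$, where $\gamma$ is Euler's constant. They suggested that DPPs are unable to reach the linear term. They also asked for the best $\sigma$, and conjectured that for each $n$ it is a Gegenbauer weight.

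Some care is needed in formulating this obstruction. If the support of $\sigma$ is a Fekete set, then the process returns that set. Moreover, for polynomial subspaces the expected energy is $-\int V^2\log V^2\,d\sigma^{\otimes n}/\int V^2\,d\sigma^{\otimes n}$, with $V$ the Vandermonde determinant. This is weakly continuous in $\sigma$, so smooth weights come arbitrarily close to the minimum, and the conjecture fails in its literal form. These examples, however, have the Fekete points built into them. We are thus led to the following questions.
\begin{enumerate}
\item[I)] Must a DPP with nearly minimal energy be a small perturbation of a fixed configuration?
\item[II)] How small can the expected energy be if $\sigma$ and $\HH$ are arbitrary, but the intensity is not allowed to concentrate?
\item[III)] Is there a similar obstruction in higher dimension, where the minimal energy is not known to the required precision?
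\end{enumerate}

From now on $d$ is the dimension of $\K$, $0\le s<d$, and $\mu$ is the equilibrium measure, that is, the probability measure on $\K$ minimizing $\iint g(x-y)\,d\mu\,d\mu$. We write $\dist$ for the Euclidean distance, except on $[-1,1]$, where $\dist(x,y)=|\arccos x-\arccos y|$. The typical spacing and the normalized excess of a configuration are
\[
h=n^{-1/d},\qquad D(X)=h^s\bigl(\En_s(X)-\mathcal E_s(\K,n)\bigr).
\]
Our first main result answers item I) on the interval and on the sphere, with no assumption on $\sigma$ or $\HH$ and no error term.

\begin{thm}\label{th:sharp}
Let $\K=[-1,1]$ or $\K=\Sp^2$, and let $s=0$. There are absolute constants $c>0$ and $n_0$ such that every DPP $X$ on $\K$ with $n\ge n_0$ points satisfies
\begin{equation}\label{eq:main}
\Ex\,\En_0(X)-\mathcal E_0(\K,n)\ \ge\ c\iint\min\Bigl(1,\frac{\dist(x,y)^2}{h^2}\Bigr)\,d\kappa(x,y).
\end{equation}
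Moreover, there is a nonrandom configuration $Z$ such that
\begin{equation}\label{eq:frozen}
D(Z)+c\,\Ex\sum_{x\in X}\min\Bigl(1,\frac{\dist(x,Z)^2}{h^2}\Bigr)\ \le\ 2\,\Ex D(X).
\end{equation}
\end{thm}

The inequality is sharp up to the constant, and it solves item II) in order of magnitude.

\begin{cor}\label{cor:M}
Let $\K=[-1,1]$ or $\K=\Sp^2$, and let $s=0$. There are absolute constants $c,C>0$ and $n_0$ such that, for all $n\ge n_0$ and $M\ge1$,
\[
c\,\frac{n}{M^{2/d}}\ \le\ \inf_X\ \Ex\,\En_0(X)-\mathcal E_0(\K,n)\ \le\ C\,\frac{n}{M^{2/d}},
\]
where the infimum runs over the DPPs with $n$ points and intensity $\rho\le Mn\mu$.
\end{cor}

Suppose for instance that a DPP on $\Sp^2$ meets Smale's bound in expectation. By \eqref{eq:frozen} there is a fixed set $Z$, itself meeting Smale's bound, such that on average $99\%$ of the random points lie within $O(\sqrt{\log n}/n)$ of $Z$. This is far smaller than the spacing $n^{-1/2}$. By Corollary \ref{cor:M}, such processes exist precisely when $M$ is at least of order $n/\log n$.

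Our second main result concerns item III). We assume the following.
\begin{enumerate}
\item[(H)] $\K\subseteq\R^p$ is a compact connected $C^\infty$ submanifold without boundary, of dimension $d\ge1$; $0\le s<d$; and $\mu$ has a density with respect to volume that lies between two positive constants.
\end{enumerate}
The condition on $\mu$ is automatic if a group of Euclidean isometries acts transitively on $\K$, because $\mu$ is unique. So (H) covers all spheres, as well as the projective spaces and $SO(3)$ with their chordal distances.

\begin{thm}\label{th:general}
Assume {\rm(H)} and let $\varepsilon\in(0,1)$. There are $c>0$ and $n_0$, depending only on $\K,s,\varepsilon$, with the following property. Let $n\ge n_0$ and $\delta\in(0,1]$, and let $X$ be a DPP on $\K$ with $n$ points such that
\begin{equation}\label{eq:hyp}
\kappa\{(x,y):|x-y|\ge\delta h\}\ge\varepsilon n.
\end{equation}
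Then
\[
\Ex D(X)\ge c\delta^2n\qquad\text{and}\qquad \Pb\bigl(D(X)\le c\delta^2n\bigr)\le e^{-c\delta^2n}.
\]
Condition \eqref{eq:hyp} holds whenever $\rho\{x:\dist(x,Z)\ge\delta h\}\ge\varepsilon n$ for every configuration $Z$.
\end{thm}

\begin{cor}\label{cor:general}
Assume {\rm(H)}.
\begin{enumerate}
\item There are $c>0$ and $n_0$, depending only on $\K$ and $s$, such that every DPP with $n\ge n_0$ points and intensity $\rho\le Mn\mu$ satisfies
\[
\En_s(X)\ge\mathcal E_s(\K,n)+cM^{-2/d}n^{1+s/d}
\]
in expectation, and also with probability at least $1-\exp(-cM^{-2/d}n)$.
\item Let $X_n$ be DPPs with $n$ points. Suppose that $\Ex D(X_n)=o(n)$, or only that $\Pb(D(X_n)\le\varepsilon_nn)\ge e^{-\varepsilon_nn}$ for some $\varepsilon_n\to0$. Then there are nonrandom configurations $Z_n$ with
\[
\Ex\sum_{x\in X_n}\min\Bigl(1,\frac{\dist(x,Z_n)^2}{h^2}\Bigr)=o(n).
\]
\end{enumerate}
\end{cor}

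Thus, under (H), no choice of kernel with $\rho\le Mn\mu$ and $M$ fixed gives the minimal energy up to $o(n^{1+s/d})$. This remains true if one keeps the best of $e^{o(n)}$ samples.

The earlier lower bounds for DPPs that we know of rest on explicit constants. Borodin and Serfaty \cite{BS} minimized the renormalized energy over translation invariant Hermitian kernels on the line and the plane. Related optimizations over invariant kernels appear in \cite{BMOC,MOC}. Closest in spirit to our results is the work of Lewin, Lieb and Seiringer \cite{LLS}. For the Coulomb energy in $\R^3$ they bound negatively correlated states from below, with a constant that separates the homogeneous ones from the best lattice. Our proof compares no constants. In particular, it does not use the value of the linear term on $\Sp^2$, whose determination was recently announced in \cite{OAI}.

The idea is as follows. A DPP conditioned to contain a point $x$ can be coupled with the unconditioned process so that the two samples differ in at most one point \cite{Ly,MO}. In a configuration of nearly minimal energy, most points feel almost no force. But moving one point changes the forces on its neighbors, so the two samples cannot both be in equilibrium near $x$. The main difficulty is to turn unbalanced forces at many places into a proportional gain of energy, since the interaction has long range. We do it with displacements that preserve exactly the local moments up to order $d$.

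The Hermitian assumption cannot be dropped. Take finitely many disjoint rotated copies of a Fekete set of $\Sp^2$ and choose one at random. This is the trace of a loop-free Markov chain, hence determinantal with a non-Hermitian kernel by a theorem of Borodin \cite[Th.~1.1]{Bor}. Its excess is zero, while its intensity can be as close to $n\mu$ in the weak topology as we wish.

We end this introduction with a statement that we do not prove.
\begin{conj}
Under {\rm(H)}, for large $n$, the right hand side of \eqref{eq:main} is a lower bound for $\Ex D(X)$, with $c$ depending only on $\K$ and $s$.
\end{conj}
The missing ingredient is an analogue of Lemma \ref{lem:defects} below. It would contain the optimal separation of Fekete sets, which for $s<d-2$ is recorded as an open question in \cite{BKMS}.

\section{First estimates: moving one point}\label{sec:coupling}

We fix everywhere defined Borel representatives of $\phi_1,\dots,\phi_n$. If $K_\HH(x,x)>0$, let $Y_x$ be the DPP with $n-1$ points associated with $\{f\in\HH:f(x)=0\}$. Almost surely $x\notin Y_x$. The next lemma collects the only two facts about DPPs that our lower bounds use. The first is due to Shirai and Takahashi \cite[Th.~6.5]{ST}. The second is \cite[Lemma 1 and Th.~1]{MO}, and comes from the stochastic domination theorem \cite[Th.~3.8]{Ly}.

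\begin{lem}\label{lem:palm}
Let $X$ be a DPP with $n$ points.
\begin{itemize}
\item[(i)] For Borel $F\ge0$, $\ \Ex\sum_{x\in X}F(x,X)=\int\Ex F(x,Y_x\cup\{x\})\,d\rho(x)$.
\item[(ii)] If $K_\HH(x,x)>0$, then $Y_x$ can be coupled with a random point $\xi_x\notin Y_x$ so that $Y_x\cup\{\xi_x\}$ has the law of $X$. The law of $\xi_x$ is $|K_\HH(x,y)|^2d\sigma(y)/K_\HH(x,x)$.
\end{itemize}
\end{lem}

Since $\dist(x,Y_x\cup\{\xi_x\})\le\dist(x,\xi_x)$, item (ii) gives, for every nondecreasing $F\ge0$,
\begin{equation}\label{eq:copy}
\Ex\int F(\dist(x,X))\,d\rho(x)\le\iint F(\dist(x,y))\,d\kappa(x,y).
\end{equation}
With $F$ the indicator of $[\delta h,\infty)$, this proves the last claim of Theorem \ref{th:general}. It also shows that \eqref{eq:main} implies \eqref{eq:frozen}. Indeed, by \eqref{eq:main} and \eqref{eq:copy} the random variable
\[
D(X)+c\int\min\bigl(1,\dist(x,X)^2/h^2\bigr)\,d\rho(x)
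\]
has mean at most $2\,\Ex D(X)$, and we take for $Z$ a sample at which it does not exceed its mean.

The following proposition reduces both theorems to deterministic statements.

\begin{prop}\label{prop:key}
Let $(Q_w)$ be a finite Borel partition of $\K$, and let $N_w(X)=\#(X\cap Q_w)$. Let $f_w$ be Borel functions on configurations with values in $[0,1]$, and let $\omega\ge0$ be a Borel function on $\K\times\K$. Assume that
\begin{equation}\label{eq:detect}
f_w(Y\cup\{x\})+f_w(Y\cup\{y\})\ge\omega(x,y)
\end{equation}
whenever $Y$ has $n-1$ points, $x\in Q_w\setminus Y$ and $y\in\K\setminus Y$. For $A>0$ define
\begin{equation}\label{eq:Phi}
\Phi=\sum_w(N_w-A)_++A\sum_wf_w.
\end{equation}
Then every DPP $X$ with $n$ points satisfies $\iint\omega\,d\kappa\le2\,\Ex\Phi(X)$.
\end{prop}

\begin{proof}
Let $x\in Q_w$ with $K_\HH(x,x)>0$. Apply \eqref{eq:detect} with $Y=Y_x$ and $y=\xi_x$, and take expectations:
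\[
\int\omega(x,y)\frac{|K_\HH(x,y)|^2}{K_\HH(x,x)}\,d\sigma(y)\le\Ex f_w(Y_x\cup\{x\})+\Ex f_w(X).
\]
Integrating against $\rho$ and using Lemma \ref{lem:palm}(i), we get
\[
\iint\omega\,d\kappa\le\sum_w\Ex\bigl(N_w(X)f_w(X)\bigr)+\sum_w\Ex N_w(X)\;\Ex f_w(X).
\]
For $N\ge0$ and $f\in[0,1]$ we have $Nf\le(N-A)_++Af$. Also $(\Ex N_w-A)_+\le\Ex(N_w-A)_+$ by Jensen's inequality. Hence each of the two sums is at most $\Ex\Phi(X)$.
\end{proof}

We will also use the concentration inequality of Pemantle and Peres \cite[Th.~3.4]{PP}, whose proof we recall.

\begin{lem}\label{lem:conc}
If a Borel function $\Phi$ on configurations changes by at most $b$ when one point is moved, then $\Pb(\Phi(X)\le\Ex\Phi(X)-t)\le\exp(-t^2/(2nb^2))$ for every DPP with $n$ points and every $t>0$.
\end{lem}

\begin{proof}
Reveal the points in uniformly random order. Given the first $j$ of them, the others form a DPP, by Lemma \ref{lem:palm}(i). By Lemma \ref{lem:palm}(ii) applied to that DPP, the conditional laws of $X$ given $j$ and given $j+1$ points can be coupled so that they differ by moving at most one point. The martingale of conditional expectations of $\Phi(X)$ therefore has increments bounded by $b$, and Azuma's inequality applies.
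\end{proof}

\section{Proof of Theorem \ref{th:sharp} for the unit interval}

We identify $x=\cos\theta$ with $\theta\in[0,\pi]$ and assume $n\ge3$. A configuration is a list $0\le\theta_1<\dots<\theta_n\le\pi$. Put $\theta_0=0$ and $\theta_{n+1}=\pi$. For $0\le i\le n$, the $i$-th \emph{gap} is $[\theta_i,\theta_{i+1}]$, and $\ell_i$ is its length. A star marks the corresponding quantities for the Fekete set. By Lemma \ref{lem:fekete},
\begin{equation}\label{eq:gaps}
\ell_0^*=\ell_n^*=0,\qquad \frac1n\le\ell_i^*\le\frac{11}n\quad(1\le i\le n-1).
\end{equation}
The product formula for $\cos\theta_i-\cos\theta_j$ gives
\begin{equation}\label{eq:angles}
\En_0(X)=-n(n-1)\log2+\sum_{i<j}\bigl(\psi(\theta_j-\theta_i)+\psi(\theta_j+\theta_i)\bigr),\qquad \psi(t)=-2\log\sin\frac t2.
\end{equation}
On $(0,2\pi)$ we have $\psi(2\pi-t)=\psi(t)$ and $\psi''(t)=1/(2\sin^2(t/2))\ge2/t^2$. The use of convexity to control the gaps is well known; see \cite{Le} for infinite configurations.

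\begin{lem}\label{lem:convex}
Let $u_i=n(\ell_i-\ell_i^*)$ and $q(u)=\min(u^2,|u|)$. Then $\sum_{i=0}^nq(u_i)\le288\,D(X)$.
\end{lem}

\begin{proof}
The Fekete set minimizes \eqref{eq:angles} on a convex set, so the derivative there in the direction of $X$ is nonnegative. Hence $D(X)$ is at least the sum, over all the arguments $t$ of $\psi$ in \eqref{eq:angles}, of the nonnegative numbers
\[
\psi(t)-\psi(t^*)-\psi'(t^*)(t-t^*)=\int_{t^*}^t(t-r)\psi''(r)\,dr.
\]
If $t^*\le11/n$, then $\psi''(r)\ge n^2/72$ for $|r-t^*|\le1/n$, so this number is at least $q(n(t-t^*))/144$. We keep only the arguments $\ell_1,\dots,\ell_{n-1}$, the argument $\theta_1+\theta_2=2\ell_0+\ell_1$ and, after reflection, $2\pi-\theta_{n-1}-\theta_n=2\ell_n+\ell_{n-1}$. This gives
\[
144\,D(X)\ge\sum_{i=1}^{n-1}q(u_i)+q(2u_0+u_1)+q(2u_n+u_{n-1}).
\]
Finally $|u_0|\le\max(|2u_0+u_1|,|u_1|)$, so $q(u_0)\le q(2u_0+u_1)+q(u_1)$, and likewise for $u_n$.
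\end{proof}

Divide $[0,\pi]$ into $n$ intervals $Q_w$ of length $\pi/n$. Let $f_w(X)$ be the maximum of $\min(1,u_i^2)$ over the gaps of $X$ that meet $Q_w$. We claim that \eqref{eq:detect} holds with
\[
\omega(x,y)=\tfrac18\min\bigl(1,n^2\dist(x,y)^2\bigr).
\]
Let $X=Y\cup\{x\}$ and $X'=Y\cup\{y\}$, and let $\theta_i\in Q_w$ be the angle of $x$. We may assume that the angle of $y$ is larger, the other case being symmetric. The gap of index $i-1$ contains $\theta_i$ in both configurations, and in $X'$ it is longer by $t=\min(\dist(x,y),\ell_i)$. Therefore
\[
f_w(X)+f_w(X')\ge\tfrac12\min(1,n^2t^2).
\]
This proves the claim if $t=\dist(x,y)$ or $t\ge1/(2n)$. In the remaining case $\ell_i<\dist(x,y)$, which forces $i\le n-1$, and $\ell_i<1/(2n)$. Then $u_i\le-1/2$ by \eqref{eq:gaps}, so $f_w(X)\ge1/4$.

We now bound the function $\Phi$ of \eqref{eq:Phi} for $A=7$. The $i$-th gap meets at most $2+n\ell_i/\pi\le6+|u_i|$ of the intervals $Q_w$, so $\sum_wf_w\le7\sum_iq(u_i)$. Among the gaps between consecutive points of $X\cap Q_w$, at most six have length $\ge1/(2n)$, and the others satisfy $q(u_i)\ge1/4$. So $\sum_w(N_w-7)_+\le4\sum_iq(u_i)$. By Lemma \ref{lem:convex}, $\Phi\le53\cdot288\,D$, and Proposition \ref{prop:key} gives \eqref{eq:main}.\hfill$\square$

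\section{Forces on a manifold}\label{sec:forces}

In this section $\K\subseteq\R^p$ is a compact $C^\infty$ submanifold without boundary of dimension $d$, and $0\le s<d$. We write $B(z,r)$ for open balls of $\R^p$, $B_r$ for the open ball of $\R^d$ centered at $0$, and $\PP$ for the real polynomials on $\R^d$ of degree at most $d$. The letter $C_0$ denotes a constant depending only on $\K$ and $s$, whose value may vary.

For $0<t\le1$ put $\K_t=t^{-1}\K$. Dilation by $1/h$ multiplies differences of energies by $h^s$. From now on, unless stated otherwise, \emph{configurations are subsets of $\K_h$}. The typical spacing is then $1$, and $D(X)$ is the energy of $X$ minus the minimal energy.

Given $w\in\K_t$, use orthonormal coordinates with origin $w$ in which the tangent space is $\R^d$. By compactness there is $r_0>0$, depending only on $\K$, such that the orthogonal projection onto $\R^d$ has a local inverse $\varphi_w:B_{r_0/t}\to\K_t$ whose image contains $\K_t\cap B(w,r_0/t)$, with
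\[
\varphi_w(0)=w,\qquad |u-u'|\le|\varphi_w(u)-\varphi_w(u')|\le2|u-u'|,\qquad |\nabla^j\varphi_w|\le C_0t^{j-1}
\]
for $1\le j\le d+2$. Distinct points $z,z'\in\K_t$ satisfy $t\le\diam(\K)/|z-z'|$. The chain rule then gives
\begin{equation}\label{eq:kernel}
\bigl|\nabla_u^j\nabla_{u'}^{j'}g(\varphi_w(u)-\varphi_{w'}(u'))\bigr|\le C_0|\varphi_w(u)-\varphi_{w'}(u')|^{-s-j-j'},\qquad 1\le j+j'\le d+2.
\end{equation}

\subsection{The effect of moving one point}

Call a finite set $S\subseteq B_1$ \emph{$\eta$-dense} if it meets every open ball of radius $\eta$ contained in $B_1$. We first show that on such a set the field of two opposite charges cannot be imitated by a polynomial field.

\begin{lem}\label{lem:rigid}
There is $\eta\in(0,\min(1,r_0))$, depending only on $\K$ and $s$, with the following property. Let $t\le\eta$, and let $w,x,y\in\K_t$ with $x\ne y$ and $|x-w|\le\eta$. Put $G(u)=g(\varphi_w(u)-x)-g(\varphi_w(u)-y)$. If $S$ is $\eta$-dense and $x,y\notin\varphi_w(S)$, then
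\[
\max_S|\nabla G-\nabla P|\ge\eta\min(1,|x-y|)\qquad\text{for all }P\in\PP.
\]
\end{lem}

\begin{proof}
Otherwise there are counterexamples for a sequence $\eta_j\to0$. Use in each of them the coordinates attached to $w_j$. Then $x_j\to0$, and $\varphi_{w_j}$ converges in $C^1(B_1)$ to the inclusion of $\R^d$ in $\R^p$. Divide $G_j$ and $P_j$ by $\min(1,|x_j-y_j|)$, so that $\max_{S_j}|\nabla G_j-\nabla P_j|\to0$. Along a subsequence, one of three cases occurs.
\begin{itemize}
\item $|y_j|\to\infty$. Put $G_\infty(u)=g(u)$.
\item $y_j\to y\ne0$. Put $G_\infty(u)=(g(u)-g(u-y))/\min(1,|y|)$.
\item $y_j\to0$ and $(y_j-x_j)/|y_j-x_j|\to e$. Here $e\in\R^d$, by the $C^1$ convergence of the charts. Put $G_\infty(u)=e\cdot\nabla g(u)$.
\end{itemize}
Let $\Omega$ be $B_1$ with the origin removed, and with $y$ also removed in the second case. Then $\nabla G_j\to\nabla G_\infty$ locally uniformly on $\Omega$. In all cases $\nabla G_\infty$ is unbounded near $0$. In the third one this is because it is homogeneous of degree $-s-2$ and its component along $e$ does not vanish on the line $\R e$.

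Fix a closed ball in $\Omega$. The fields $\nabla P_j$ are uniformly bounded at the points of $S_j$ in that ball. By Lemma \ref{lem:norming}, a subsequence converges uniformly on $B_1$ to $\nabla P$ for some $P\in\PP$. Every point of $\Omega$ is a limit of points of $S_j$, so $\nabla G_\infty=\nabla P$ on $\Omega$. This is impossible, since $\nabla P$ is bounded.
\end{proof}

We fix $\Lambda\ge2/\eta$, depending only on $\K$ and $s$, so large that Lemma \ref{lem:norming} for the ball $\overline{B_{1/2}}$ applies to $(1/\Lambda)$-dense sets.

Let $W$ be a maximal subset of $\K_h$ with mutual distances at least $1$. We call its elements \emph{sites}, and we fix a Borel partition of $\K_h$ into sets $Q_w\subseteq B(w,1)$, $w\in W$. By comparison of volumes, for $z\in\K_h$ and $r\ge1$,
\begin{equation}\label{eq:sites}
\#W\le C_0n,\qquad\#(W\cap B(z,r))\le C_0r^d,\qquad\sum_{w\in W}(1+|z-w|)^{-d-1}\le C_0.
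\end{equation}

The next definitions depend on two parameters $a\in(0,1/2)$ and $R\ge4$. We put $L=\Lambda R$, and we always assume that $n$ is large in terms of $R$. Let $X$ be a configuration. A point of $X$ is \emph{crowded} if another point of $X$ is at distance less than $a$ from it. A \emph{hole} is a ball $B(v,R)$, $v\in\K_h$, containing no point of $X$. A site $w$ is \emph{regular} if $B(w,5L)$ contains no crowded point and no center of a hole.

Suppose that $X$ has at most $m_1$ crowded points and at most $m_2$ pairwise disjoint holes. The center of any hole is within $2R$ of the center of a member of a maximal disjoint family. So \eqref{eq:sites} gives
\begin{equation}\label{eq:irregular}
\#\{w\in W:w\text{ is not regular}\}\le C_0R^d(m_1+m_2).
\end{equation}

Given a site $w$, let $u_1,\dots,u_k$ be the points of $B_L$ such that $z_i=\varphi_w(u_i)$ belongs to $X$. Define
\begin{gather*}
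F_i=\sum_{z\in X\setminus\{z_i\}}\nabla_u\,g(\varphi_w(u)-z)\Big|_{u=u_i},\\
\beta_w(X)=\min_{P\in\PP}\Bigl(\sum_{i=1}^k|F_i-\nabla P(u_i)|^2\Bigr)^{1/2},\qquad
\tau_w(X)=\sum_{z\in X}(1+|z-w|)^{-d-1}.
\end{gather*}
Thus $\beta_w$ measures the forces near $w$ modulo polynomial fields.

If $w$ is regular, then $\{u_1/L,\dots,u_k/L\}$ is $(1/\Lambda)$-dense. Indeed, if a ball of $\R^d$ with center $u$ and radius $R$ lies in $B_L$, then $B(\varphi_w(u),R)$ contains a point of $X$, and the projection of that point lies in the given ball.

\begin{prop}\label{prop:detect}
Let $X=Y\cup\{x\}$ and $X'=Y\cup\{y\}$ be configurations, with $\#Y=n-1$ and $x\in Q_w$. If $w$ is regular for $X$, then
\[
\beta_w(X)+\beta_w(X')\ge\eta L^{-s-2}\min(1,|x-y|).
\]
\end{prop}

\begin{proof}
We may assume $x\ne y$. Let $S$ be the set of the points $u_i/L$ with $z_i\in Y$. It is $(2/\Lambda)$-dense, since we have removed one point from a $(1/\Lambda)$-dense set. At these $u_i$, the forces in $X$ and in $X'$ differ by $\nabla G(u_i)$, where $G(u)=g(\varphi_w(u)-x)-g(\varphi_w(u)-y)$. Hence there is $P\in\PP$ such that $|\nabla G-\nabla P|\le\beta_w(X)+\beta_w(X')$ at all of them.

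Now contract by the factor $L$. The manifold becomes $\K_{Lh}$, where $Lh\le\eta$ for large $n$. The distance from $x$ to $w$ becomes less than $1/L\le\eta$, and the field $\nabla G$ is multiplied by $L^{s+1}$. Lemma \ref{lem:rigid} gives
\[
L^{s+1}\bigl(\beta_w(X)+\beta_w(X')\bigr)\ge\eta\min(1,|x-y|/L).\qedhere
\]
\end{proof}

\subsection{The cost of unbalanced forces}

\begin{prop}\label{prop:descent}
Given $a$, $R$ and $T\ge1$, there is $C$ such that for all large $n$ and every configuration $X$,
\[
\sum_{w\text{ regular},\ \tau_w(X)\le T}\min\bigl(1,\beta_w(X)^2\bigr)\le C\,D(X).
\]
\end{prop}

\begin{proof}
In this proof the constants may depend on $\K,s,a,R,T$. By \eqref{eq:sites}, the sites in the sum can be split into a bounded number of classes, each with mutual distances at least $20L$. It suffices to treat one class $W'$, and we may discard the sites with $\beta_w=0$.

\emph{Step 1: a displacement that preserves moments.} Fix $w\in W'$. The points of $X\cap B(w,5L)$ are not crowded, so their number is bounded, and in particular $k\le C$. Write $\mathbf u=(u_1,\dots,u_k)$ and $\mathbf F=(F_1,\dots,F_k)$. For $\mathbf v\in(\R^d)^k$, let $\mathcal M(\mathbf v)$ be the vector of the sums $\sum_iP(v_i)$, where $P$ runs over the nonconstant monomials of $\PP$.

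Let $\mathcal M'$ be the differential of $\mathcal M$ at $\mathbf u$. Its transpose sends the coefficients of a polynomial $P$ without constant term to $(\nabla P(u_i))_i$. By Lemma \ref{lem:norming} and the choice of $\Lambda$, this map is bounded below by a positive constant. So $\mathcal M'$ has a right inverse $J$ with $\|J\|\le C$. Moreover, $\ker\mathcal M'$ is the orthogonal complement of $\{(\nabla P(u_i))_i:P\in\PP\}$. Hence there is a unit vector $\mathbf e\in\ker\mathcal M'$ with $\mathbf F\cdot\mathbf e=\beta_w$.

Put $\mathcal N(\mathbf v)=\mathcal M(\mathbf u+\mathbf v)-\mathcal M(\mathbf u)-\mathcal M'\mathbf v$. For $|\mathbf v|\le1$ we have $|\mathcal N(\mathbf v)|\le C|\mathbf v|^2$ and $\|d\mathcal N(\mathbf v)\|\le C|\mathbf v|$. Thus there is a constant $t_0>0$ such that, for $0\le t\le t_0$, the map $\zeta\mapsto-\mathcal N(-t\mathbf e+J\zeta)$ is a contraction of the ball $|\zeta|\le t$ into itself. Its fixed point satisfies $|\zeta|\le Ct^2$. Then $\mathbf u(t)=\mathbf u-t\mathbf e+J\zeta$ satisfies
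\begin{equation}\label{eq:moments}
|\mathbf u(t)-\mathbf u+t\mathbf e|\le Ct^2,\qquad\sum_iP(u_i(t))=\sum_iP(u_i)\quad\text{for all }P\in\PP.
\end{equation}
We decrease $t_0$ so that $|\mathbf u(t)-\mathbf u|\le a/8$.

\emph{Step 2: the gain at one site.} For $|\mathbf v-\mathbf u|\le a/8$, let $\Psi(\mathbf v)$ be the energy of the configuration obtained from $X$ by replacing each $z_i$ with $\varphi_w(v_i)$. Each point moves by at most $a/4$, and $\nabla\Psi(\mathbf u)=2\mathbf F$.

The terms of $\Psi$ that depend on $\mathbf v$ are of two kinds. Those involving only points of $X\cap B(w,5L)$ are bounded in number, and the distances in them are at least $a/2$. By \eqref{eq:kernel}, their first and second derivatives are bounded. The others add up to $2\sum_iU(v_i)$, where
\[
U(v)=\sum_{z\in X\setminus B(w,5L)}g(\varphi_w(v)-z).
\]
For $v\in B_{2L}$ and $z$ in this sum, $|\varphi_w(v)-z|\ge|z-w|/5$. So $|\nabla^{d+1}U|\le C\tau_w\le C$ on $B_{2L}$. Let $P\in\PP$ be the Taylor polynomial of $U$ of degree $d$ at $0$. Since $d+1\ge2$, the function
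\[
\widetilde\Psi(\mathbf v)=\Psi(\mathbf v)-2\sum_iP(v_i)
\]
has first and second derivatives bounded by $C$. We have no bound on $P$, but none is needed. By \eqref{eq:moments}, $\Psi$ and $\widetilde\Psi$ have the same increment from $\mathbf u$ to $\mathbf u(t)$. Also $\nabla\widetilde\Psi(\mathbf u)\cdot\mathbf e=2\beta_w$, because $\mathbf e\in\ker\mathcal M'$. Taylor's formula gives
\begin{equation}\label{eq:onesite}
\Psi(\mathbf u(t))-\Psi(\mathbf u)\le-2\beta_wt+Ct^2.
\end{equation}

\emph{Step 3: all the sites at once.} Perform the displacement at every $w\in W'$, with parameters $t_w\in[0,t_0]$, and call the new configuration $X^*$. Let $\nu_w=\sum_i(\delta_{u_i(t_w)}-\delta_{u_i})$. Then $\En_s(X^*)-\En_s(X)$ is the sum of the increments \eqref{eq:onesite} plus
\begin{equation}\label{eq:cross}
\sum_{w\ne w'}\iint g(\varphi_w(u)-\varphi_{w'}(u'))\,d\nu_w(u)\,d\nu_{w'}(u').
\end{equation}
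For smooth $f$ we have $|\int f\,d\nu_w|\le Ct_w\sup_{B_{2L}}|\nabla f|$. As $\nu_w$ annihilates $\PP$, we may subtract a Taylor polynomial from $f$, and so we also have $|\int f\,d\nu_w|\le Ct_w\sup_{B_{2L}}|\nabla^{d+1}f|$. Use the second bound in $u$ and the first in $u'$. The distances involved are at least $|w-w'|-8L\ge|w-w'|/2$. By \eqref{eq:kernel}, each term of \eqref{eq:cross} is at most $Ct_wt_{w'}|w-w'|^{-d-2}$. By \eqref{eq:sites} and $2t_wt_{w'}\le t_w^2+t_{w'}^2$, their sum is at most $C\sum_wt_w^2$. We conclude that
\[
-D(X)\le\En_s(X^*)-\En_s(X)\le\sum_{w\in W'}(-2\beta_wt_w+C_1t_w^2)
\]
for a constant $C_1$. Choose $t_w=c\min(1,\beta_w)$ with $c=\min(t_0,1/C_1)$. The right hand side is then at most $-c\sum_{w\in W'}\min(1,\beta_w^2)$.
\end{proof}

\section{Proof of Theorem \ref{th:sharp} for the sphere}

Here $\K=\Sp^2$, $s=0$ and $a=1/3$, and all constants are absolute. For exact minimizers of Coulomb energies, separation and absence of holes are known; see for example \cite{Da,RS}. We need a version that counts the defects of an arbitrary configuration.

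\begin{lem}\label{lem:defects}
There is $R\ge4$ such that, for large $n$, every configuration $X$ has at most $D(X)$ pairwise disjoint holes and at most $CD(X)$ crowded points.
\end{lem}

\begin{proof}
In this proof we work on the unit sphere, so crowding refers to the distance $h/3$ and holes have radius $Rh$. We first show that \emph{if no displacement of a single point lowers the energy by $1$ or more, then there are no crowded points and no holes.} Put
\[
U(z)=\sum_{y\in X}g(z-y),\qquad U_x(z)=\sum_{y\in X\setminus\{x\}}g(z-y).
\]
The assumption gives
\begin{equation}\label{eq:stable}
U_x(z)\ge U_x(x)-\tfrac12\qquad(x\in X,\ z\in\Sp^2).
\end{equation}
Let $\alpha$ be the function of Lemma \ref{lem:mean}. If $x$ were crowded, the mean of $U_x$ on the circle $|z-x|=h$ would be at most $U_x(x)+n\alpha(h)-\log3\le U_x(x)+1/6-\log3$. This contradicts \eqref{eq:stable}.

It follows that $U_x(z)-U_x(x)+1-(n-1)\alpha(|z-x|)$ is harmonic on the cap $|z-x|<h/3$. It is positive by \eqref{eq:stable}, and it equals $1$ at $x$. Harnack's inequality, after stereographic projection, gives $U_x(z)\le U_x(x)+C$ for $|z-x|\le h/9$.

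Suppose now that $v$ is the center of a hole. By \eqref{eq:stable}, $U(v)\ge U_x(x)-1/2-\log|x-v|$ for every $x\in X$. Therefore, when $|z-x|=h/9$,
\[
U(z)-U(v)\le\log\frac{|x-v|}h+C\le\log\frac{|z-v|}h+C+\log2.
\]
So the function
\[
H(z)=U(z)-U(v)-\tfrac12\log(8+n|z-v|^2)
\]
is bounded on all these circles by a constant $C_1$ independent of $R$. Let $\Delta$ be the Laplace--Beltrami operator. Off $X$ we have $\Delta U=n/2$. Also $\Delta|z-v|^2=4\,z\cdot v\le4$, so by concavity of the logarithm $\Delta H\ge n/2-n/4>0$. By the maximum principle, $H\le C_1$ outside the caps of radius $h/9$ around the points of $X$. This includes the circle $|z-v|=(R-1)h$. Averaging over it with Lemma \ref{lem:mean}, we get
\[
\frac{(R-1)^2}8-\frac12\log\bigl(8+(R-1)^2\bigr)\le C_1.
\]
We fix $R\ge4$ for which this is false. The claim in italics follows.

Let $X$ now be arbitrary, with $m\ge1$ pairwise disjoint holes. By the claim, we can lower the energy by at least $1$ by moving one point, and at least $m-1$ of the holes survive. By induction, $m\le D(X)$. In the same way, $X$ contains at most $D(X)$ disjoint pairs of points at distance less than $h/3$. Take a maximal family of such pairs. The remaining crowded points have mutual distances at least $h/3$, and each is within $h/3$ of a paired point. So their number is at most $CD(X)$.
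\end{proof}

We return to $\K_h$, with $R$ as in the lemma. The points that are not crowded have mutual distances at least $1/3$. Hence there are constants $A$ and $T$ such that these points contribute at most $A$ to each $N_w$ and at most $T-1$ to each $\tau_w$. By Lemma \ref{lem:defects}, \eqref{eq:sites} and \eqref{eq:irregular},
\[
\sum_w(N_w-A)_++\#\{w:\tau_w>T\}+\#\{w:w\text{ is not regular}\}\le CD(X).
\]
Define $f_w=\min(1,\beta_w^2)$ if $w$ is regular and $\tau_w\le T$, and $f_w=1$ otherwise. Proposition \ref{prop:descent} shows that the function \eqref{eq:Phi} satisfies $\Phi\le CD$.

Condition \eqref{eq:detect} holds with $\omega(x,y)=\frac12\eta^2L^{-4}\min(1,|x-y|^2)$. This is clear if one of its two terms equals $1$. Otherwise $w$ is regular for both configurations, the two terms are the squares of the two values of $\beta_w$, and Proposition \ref{prop:detect} applies. Proposition \ref{prop:key} now gives \eqref{eq:main}, once we undo the dilation.\hfill$\square$

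\section{Proof of Theorem \ref{th:general}}

We assume (H) and work on $\K_h$. In place of Lemma \ref{lem:defects} we use the following weaker statement. Its proof relies on the decomposition of the kernel into balls due to Fefferman and de la Llave \cite{FL}.

\begin{lem}\label{lem:apriori}
For $n$ large in terms of $R$, every configuration with $D(X)\le n$ satisfies
\[
\sum_wN_w^2\le C_0n,\qquad\#\{w:w\text{ is not regular}\}\le C_0n\Bigl(R^{s-d}+\frac{R^d}{\log(1/a)}\Bigr).
\]
\end{lem}

\begin{proof}
Let $\mu_h$ be the measure $n\mu$ carried to $\K_h$, and let $I=\iint g(x-y)\,d\mu_h\,d\mu_h$. By (H), for $z\in\K_h$ and $r\le\diam\K_h$ we have $r^d/C_0\le\mu_h(B(z,r))\le C_0r^d$. The potential $\int g(x-y)\,d\mu_h(y)$ equals $I/n$ for $\mu_h$-almost every $x$, because $\mu$ is the equilibrium measure. It is continuous since $s<d$, so it equals $I/n$ on all of $\K_h$.

By \cite[Th.~2]{GL}, for large $n$ we can divide $\K_h$ into $n$ sets $A_j$ of $\mu_h$-measure $1$ and diameter at most $C_0$. Choose one point in each, independently and according to $\mu_h$. The expected energy is $I-\sum_j\iint_{A_j\times A_j}g\,d\mu_h\,d\mu_h\le I+C_0n$. Since $D(X)\le n$, it follows that
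\begin{equation}\label{eq:upper}
\En_s(X)\le I+C_0n.
\end{equation}

Let $\chi(t)$ be the volume of the intersection of two unit balls of $\R^p$ with centers at distance $t$, divided by the volume of one ball. This function is Lipschitz, nonincreasing, and positive exactly on $[0,2)$. By scaling if $s>0$, and by Frullani's integral if $s=0$, there is $c_s>0$ such that
\[
g(x)=c_s\int_0^\infty\bigl(\chi(|x|/r)-\mathbf 1_{s=0}\,\chi(1/r)\bigr)\frac{dr}{r^{s+1}}.
\]
Write $g=g_1+g_2$, where $g_1(x)=c_s\int_0^1\chi(|x|/r)r^{-s-1}dr\ge0$. Then $g_2$ extends continuously to $0$. The measure $\nu=\sum_{x\in X}\delta_x-\mu_h$ has total mass zero, so for a constant $c_s'>0$,
\[
\iint g_2(x-y)\,d\nu\,d\nu=c_s'\int_1^\infty\!\!\int_{\R^p}\nu(B(z,r))^2\,dz\,\frac{dr}{r^{p+s+1}}.
\]
As the potential of $\mu_h$ is constant, expanding the square gives
\begin{multline*}
\En_s(X)-I=\iint g_2\,d\nu\,d\nu-ng_2(0)+\sum_{x\ne y}g_1(x-y)\\
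-2\sum_{x\in X}\int g_1(x-y)\,d\mu_h(y)+\iint g_1\,d\mu_h\,d\mu_h.
\end{multline*}
Here $\int g_1(x-y)\,d\mu_h(y)\le C_0\int_0^1r^{d-s-1}dr\le C_0$. Together with \eqref{eq:upper}, this yields
\begin{equation}\label{eq:L2}
\sum_{x\ne y}g_1(x-y)+\int_1^\infty\!\!\int_{\R^p}\nu(B(z,r))^2\,dz\,\frac{dr}{r^{p+s+1}}\le C_0n.
\end{equation}

We have $g_1(x)\ge1/C_0$ for $|x|\le1$, and each $Q_w$ splits into a bounded number of sets of diameter at most $1$. So \eqref{eq:L2} gives $\sum_wN_w^2\le C_0n$. For $|x|<a$ we have $g_1(x)\ge c_s\chi(1)\log(1/a)$, so there are at most $C_0n/\log(1/a)$ crowded points.

Finally, let $B(v,R)$ be a hole. For $z\in B(v,R/8)$ and $R/4\le r\le R/2$, the ball $B(z,r)$ lies in the hole and contains $B(v,R/8)$. So $|\nu(B(z,r))|\ge R^d/C_0$, and these pairs $(z,r)$ contribute at least $R^{2d-s}/C_0$ to \eqref{eq:L2}. Hence there are at most $C_0nR^{s-2d}$ pairwise disjoint holes, and we conclude with \eqref{eq:irregular}.
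\end{proof}

We now choose the parameters, in terms of $\K$, $s$ and $\varepsilon$ only. Let $C_0$ be large enough for \eqref{eq:sites} and Lemma \ref{lem:apriori}. Choose first $A$ large, then $T$ and $R$ large, and finally $a$ small, so that
\begin{equation}\label{eq:choice}
\frac{C_0}A+AC_0\Bigl(\frac1T+R^{s-d}+\frac{R^d}{\log(1/a)}\Bigr)\le\frac\varepsilon8.
\end{equation}
In the rest of this section, constants may depend on these choices but not on $n$ or $\delta$. Put $b=\eta L^{-s-2}\delta\le1$, and define
\[
f_w=\min\Bigl(1,\frac{\tau_w}T+\frac{\beta_w}b\Bigr)\quad\text{if $w$ is regular},\qquad f_w=1\quad\text{otherwise}.
\]
Let $\Phi$ be given by \eqref{eq:Phi}. We establish three properties of $\Phi$.

\emph{It is large on average.} By Proposition \ref{prop:detect}, condition \eqref{eq:detect} holds with $\omega$ the indicator of $\{|x-y|\ge\delta\}$. So Proposition \ref{prop:key} and \eqref{eq:hyp} give
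\begin{equation}\label{eq:large}
\Ex\Phi(X)\ge\varepsilon n/2.
\end{equation}

\emph{It is small on configurations of small excess.} At a regular site, $f_w\le\tau_w/T$ if $\tau_w>T$, and $f_w\le\tau_w/T+\min(1,\beta_w)/b$ if $\tau_w\le T$. Also $\sum_w\tau_w\le C_0n$ by \eqref{eq:sites}. Suppose that $D(X)\le n$. Lemma \ref{lem:apriori} and \eqref{eq:choice}, followed by the Cauchy--Schwarz inequality and Proposition \ref{prop:descent}, give
\[
\Phi(X)\le\frac{\varepsilon n}8+\frac Ab\sum_{w\text{ regular},\ \tau_w\le T}\min(1,\beta_w)\le\frac{\varepsilon n}8+\frac C\delta\sqrt{nD(X)}.
\]
Hence there is $c_1\in(0,1]$ such that
\begin{equation}\label{eq:small}
D(X)\le c_1\delta^2n\quad\Longrightarrow\quad\Phi(X)\le\varepsilon n/4.
\end{equation}

\emph{It changes by at most $C/\delta$ when one point is moved.} Move a point from $z$ to $z'$. The first sum in \eqref{eq:Phi} changes by at most $1$. A bounded number of sites lie within $10L$ of $z$ or $z'$, and for each of them $f_w$ changes by at most $1$.

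Let $w$ be any other site, and put $e_w=|z-w|^{-d-1}+|z'-w|^{-d-1}$. The move affects neither the regularity of $w$ nor the points $u_1,\dots,u_k$, and it changes $\tau_w$ by at most $e_w$. The forces change by the gradient of $g(\varphi_w(u)-z')-g(\varphi_w(u)-z)$. By \eqref{eq:kernel} and Taylor's formula, on $B_L$ this gradient is within $Ce_w$ of the gradient of an element of $\PP$. If $w$ is regular, then $k\le C$, so $\beta_w$ changes by at most $Ce_w$. In all cases $f_w$ changes by at most $Ce_w/\delta$, and the sum of the $e_w$ over these sites is bounded by \eqref{eq:sites}.

We can now finish. By \eqref{eq:large}, \eqref{eq:small} and Lemma \ref{lem:conc},
\[
\Pb\bigl(D(X)\le c_1\delta^2n\bigr)\le\Pb\bigl(\Phi(X)\le\Ex\Phi(X)-\varepsilon n/4\bigr)\le e^{-c_2\delta^2n}
\]
for some $c_2>0$. Moreover $\Phi\le n+A\,\#W\le Cn$, so \eqref{eq:large} implies that $\Pb(\Phi(X)>\varepsilon n/4)\ge c_3>0$. By \eqref{eq:small}, $\Ex D(X)\ge c_1c_3\delta^2n$. The theorem follows with $c=\min(c_1c_3,c_2)$, its last claim having been proved in Section \ref{sec:coupling}.\hfill$\square$

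\section{Proof of Corollaries \ref{cor:M} and \ref{cor:general}}

We work again on $\K$ itself. In all the cases considered there is $C\ge1$ such that every ball of radius $r$ for $\dist$ has $\mu$-measure at most $Cr^d$. Suppose that $\rho\le Mn\mu$, which forces $M\ge1$, and put $\delta=(2CM)^{-1/d}$. Then for every configuration $Z$,
\begin{equation}\label{eq:spread}
\rho\{x:\dist(x,Z)\ge\delta h\}\ge n-Mn\cdot nC(\delta h)^d=\frac n2.
\end{equation}

\subsection{Proof of Corollary \ref{cor:general}}

The first item follows from \eqref{eq:spread} and Theorem \ref{th:general} with $\varepsilon=1/2$.

In the second item, Markov's inequality shows that the first hypothesis implies the second. Fix $\varepsilon\in(0,1)$ and take $\delta=\varepsilon$. For large $n$, the probability bound of Theorem \ref{th:general} fails for $X_n$. So there is a configuration $Z$ such that the expected number of points of $X_n$ at distance at least $\varepsilon h$ from $Z$ is less than $\varepsilon n$. For this $Z$, the expectation in the statement is at most $(\varepsilon+\varepsilon^2)n$. We conclude by letting $\varepsilon$ tend to $0$ slowly with $n$.\hfill$\square$

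\subsection{Proof of Corollary \ref{cor:M}}

By \eqref{eq:frozen} and \eqref{eq:spread}, $2\,\Ex D(X)\ge c\delta^2n/2$. This is the lower bound.

For the upper bound, let $A_1,\dots,A_n$ be disjoint sets with $\mu(A_j)\ge1/(Mn)$. Take $\sigma=\mu$, and let $\HH$ be spanned by their indicator functions. The resulting DPP has $\rho\le Mn\mu$. It consists of one point in each $A_j$, chosen independently according to the normalized restriction of $\mu$.

Suppose first that $M\le200$. Take a partition into sets of measure $1/n$ and diameter at most $Ch$. The expected energy is at most $n^2\iint g\,d\mu\,d\mu+n\log h+Cn$. This exceeds the minimum by at most $Cn$, by \eqref{eq:interval} on the interval and by Wagner's lower bound \cite{Wa} on the sphere. From now on $M>200$.

On the sphere, take the caps of radius $r=2h/\sqrt M$ centered at the points of a Fekete set. They have measure $r^2/4=1/(Mn)$. They are disjoint, because $r<h/6$ and a Fekete set has no crowded points by Lemma \ref{lem:defects}. Applying Lemma \ref{lem:mean} in each variable, we see that the expected excess is at most $2n^2\alpha(r)\le4n/(3M)$.

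On the interval, add to the angles $\theta_i^*$ independent variables that are uniform on $[-r,r]$, where $r=\pi/(Mn)<1/(4n)$, and take cosines. Since the cosine is even about $0$ and about $\pi$, the two extreme points become uniform on arcs of length $r$. So this is a process of the above form. By \eqref{eq:gaps}, the numbers $\theta_j^*\pm\theta_i^*$, $i<j$, are at distance at least $(j-i)/n$ from $0$ and $2\pi$, and they are perturbed by less than $1/(2n)$. Thus \eqref{eq:angles} remains valid, and $\psi''\le Cn^2/(j-i)^2$ on the relevant ranges. The perturbations have mean zero, so by Taylor's formula the expected excess is at most
\[
Cr^2n^2\sum_{i<j}\frac1{(j-i)^2}\le\frac{Cn}{M^2}.
\]
This completes the proof.\hfill$\square$

\appendix
\section{Auxiliary results}

This appendix contains three elementary facts used above.

\begin{lem}\label{lem:fekete}
For $n\ge3$, the Fekete set of $[-1,1]$ satisfies \eqref{eq:gaps}.
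\end{lem}

\begin{proof}
The Fekete set consists of $\pm1$ and the zeros of the derivative of the Legendre polynomial of degree $n-1$, see \cite[Sec.~6.7]{Sz}. So $\ell_0^*=\ell_n^*=0$. By maximality of the Vandermonde determinant, its Lagrange basis polynomials are bounded by $1$ on $[-1,1]$. As functions of $\theta$ they are trigonometric polynomials of degree $n-1$, and across each interior gap one of them passes from $1$ to $0$. Bernstein's inequality gives $\ell_i^*\ge1/(n-1)$.

The angle of the $k$-th zero of the Legendre polynomial lies between $(k-\frac12)\pi/(n-\frac12)$ and $k\pi/(n-\frac12)$, by \cite[Th.~6.21.2]{Sz}. These zeros interlace with the Fekete points, so $\ell_i^*\le\frac52\pi/(n-\frac12)\le11/n$.
\end{proof}

\begin{lem}\label{lem:norming}
For every closed ball $B\subseteq B_1$ of positive radius there are $\eta_B,c_B>0$ such that, if $S$ is $\eta'$-dense with $\eta'\le\eta_B$, then $\max_{S\cap B}|\nabla P|\ge c_B\sup_{B_1}|\nabla P|$ for all $P\in\PP$.
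\end{lem}

\begin{proof}
Normalize $\sup_{B_1}|\nabla P|=1$. All norms on the space of gradients of elements of $\PP$ are equivalent. So $|\nabla^2P|\le C$ on $B_1$, and $|\nabla P(u)|\ge2c_B$ at some point $u$ of the ball concentric with $B$ and of half its radius. For small $\eta_B$, the set $S\cap B$ has a point within $\eta_B$ of $u$, and $|\nabla P|\ge2c_B-C\eta_B\ge c_B$ there.
\end{proof}

\begin{lem}\label{lem:mean}
Let $\alpha(r)=-\frac12\log(1-r^2/4)$, so that $r^2/8\le\alpha(r)\le r^2/6$ for $0\le r\le1$. Let $x,y\in\Sp^2$, $t=|x-y|$ and $0<r<2$. The mean of $-\log|z-y|$ over the circle $\{z\in\Sp^2:|z-x|=r\}$ is
\[
-\log\max(r,t)+\alpha(\min(r,t)).
\]
Moreover, the functions $-\log|z-y|$ and $\alpha(|z-x|)$ have Laplacian $1/2$ on $\Sp^2$ away from $y$ and $-x$, respectively.
\end{lem}

\begin{proof}
Take the stereographic coordinate that sends $x$ to $0$, and let $\zeta,\zeta'\in\mathbb C$ correspond to $z,y$. (The case $y=-x$ follows by continuity.) Then
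\[
|z-y|=\frac{2|\zeta-\zeta'|}{\sqrt{(1+|\zeta|^2)(1+|\zeta'|^2)}},\qquad 1-\frac{r^2}4=\frac1{1+|\zeta|^2},\qquad 1-\frac{t^2}4=\frac1{1+|\zeta'|^2}.
\]
The mean of $\log|\zeta-\zeta'|$ over the circle is $\log\max(|\zeta|,|\zeta'|)$, which gives the formula. In terms of the geodesic distance $\theta$ to $y$ and to $x$, the two functions are $-\log(2\sin(\theta/2))$ and $-\log\cos(\theta/2)$. Applying $(\sin\theta)^{-1}\partial_\theta(\sin\theta\,\partial_\theta)$ to either gives $1/2$.
\end{proof}

\end{document}
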